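# A LOWER BOUND FOR RECOGNIZING OPTIMAL STATIONARY PROGRAMS IN GROWTH MODELS WITH A SUBSISTENCE REQUIREMENT

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

For von Neumann growth models with rational data, linear or concave quadratic utility, and a fixed supply of labor used by every activity, deciding whether a given steady state is optimal is shown to be NP-complete at every fixed rational discount factor. Even under the hypotheses of Chung and Gale, and with a single subsistence requirement, it is NP-hard to tell whether the steady state is optimal with utility zero or can be left for a program with the largest possible utility in every later period. Without subsistence requirements the decision takes polynomial time.

## 1. INTRODUCTION

Optimal stationary programs of discounted growth models are usually found through prices. Sutherland [18] and Hansen and Koopmans [10] showed that a stationary program is optimal if it is competitive, that is, if it maximizes one period's profit at suitable constant prices. Dantzig and Manne [7] computed competitive programs by Lemke's algorithm when utility is linear, and Chung and Gale [6] did so when it is concave quadratic. Converse theorems are known under further assumptions [15], [18]. In general, however, an optimal stationary program need not be competitive, as a one-good example in [6] shows. Since being competitive is a matter of solving linear inequalities, one may hope that some other tractable condition accounts for the missing programs.

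The purpose of this paper is to show that there is no such condition, even an approximate one, unless P = NP. We construct models which satisfy the hypotheses of [6] and have utility between 0 and 1, each with a given steady state of utility 0. Either every program from this steady state has utility 0 forever, or some program has utility 1 from the next period on. It is NP-hard to tell which. Only one coordinate of the resource vector is negative: a fixed amount of food must be delivered each period.

We also prove two matching upper bounds for models in which every activity uses labor. Optimality of a steady state always has a short certificate, so the problem is NP-complete. If no coordinate of the resource vector is negative, it can be solved in polynomial time.

The closest complexity results known to us concern feasibility. It is NP-hard to decide whether the orbit of a given point under a linear map leaves a polyhedron [1], and NP-complete to decide whether a polyhedral relation has an infinite real trajectory [13]. In our problem a feasible trajectory is given in advance and is constant. Linear programs with one parameter in the matrix are also hard [4], [5], and our first step uses the idea of Pardalos and Vavasis [14] and Matsui [11] of encoding Boolean vectors along a parabola. That step alone guarantees only a doubly exponentially small gain. A chain of loans and investments then enlarges it to the greatest possible gain. The upper bounds adapt facial reduction [3] and local-global arguments for positive polynomials [8], [9].

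## 2. THE MODEL AND A TEST FOR OPTIMALITY

We use the model of [6]. Its data are $m$ by $n$ matrices $A$ and $B$ with $B\ge0$, an $m$-vector $b$, a concave differentiable utility $\omega$, and a discount factor $\delta\in(0,1)$. A *program from* $x$ is a sequence of non-negative vectors with $x_0=x$ and

$$(2.1)\qquad Ax_{t+1}\le Bx_t+b,\qquad t=0,1,\dots$$

Its *value* is $\sum_t\delta^t\omega(x_t)$. A negative coordinate of $b$ is a *subsistence requirement*.

A constant program $(x)$ is *stationary*. It is *optimal* if no program from $x$ has greater value. Writing $c=\nabla\omega(x)$, it is *competitive* if some $p\ge0$ satisfies

$$(2.2)\qquad p(A-B)x=pb,\qquad p(A-\delta B)\ge c,\qquad p(A-\delta B)x=cx .$$

The hypotheses of [6] are that $\omega$ is bounded above on stationary programs and that the model is *$\delta$-productive*:

$$(2.3)\qquad (A-\delta B)x'\le b\quad\text{for some }x'\ge0 .$$

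**Definition:**

The model is *bounded* if some good (labor) has a zero row in $B$ and a strictly positive row in $A$. The *recognition problem* is to decide whether a stationary program $(x)$ of a bounded model is optimal, given rational $A,B,b,\delta,x$ and $c$.

In a bounded model every program is bounded, and the first hypothesis of [6] is automatic. By (2.4) below, the answer depends on $\omega$ only through $c$.

**Theorem 1:**

*The recognition problem is in NP. If $b\ge0$, it can be solved in polynomial time.*

The rest of this section proves the theorem. The proof is not used in Section 3.

Let $G_k(z)$ be the rows of

$$G(z)=\begin{pmatrix}I\\ zB-A\end{pmatrix}.$$

They correspond to the $n+m$ constraints $x\ge0$ and $(A-B)x\le b$. Let $T$ be the set of constraints which are tight at $x$. A *direction* is a power series $\xi(z)=\sum_{t\ge0}\xi_{t+1}z^t$ with bounded coefficients in $R^n$ such that $G_k\xi$ has non-negative coefficients for every $k\in T$.

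With $\xi_0=0$, the coefficient of $z^t$ in $(zB-A)\xi$ is $B\xi_t-A\xi_{t+1}$. Hence every program from $x$ gives a direction $\xi_t=x_t-x$, and by concavity its gain in value is at most $\delta c\xi(\delta)$. Conversely, a direction gives a program $x+\varepsilon\xi_t$ for small $\varepsilon>0$, with gain $\varepsilon\delta c\xi(\delta)+o(\varepsilon)$. Thus

$$(2.4)\qquad (x)\text{ is optimal if and only if } c\xi(\delta)\le0\text{ for all directions }\xi .$$

Call $k\in T$ *frozen* if $G_k\xi\equiv0$ for all directions. For $F\subseteq T$, for $0<z<1$, and for $g$ equal to $c$ or to a row of $G$, put

$$(2.5)\qquad \varphi_F(g;z)=\max\{g(z)y:\ \|y\|_\infty\le1,\ \ G_k(z)y\ge0\ (k\in T),\ \ G_k(z)y=0\ (k\in F)\}.$$

This linear program has finitely many bases, and optimality of a basis is decided by the signs of finitely many polynomials in $z$. So finitely many points divide $(0,1)$ into open intervals, on each of which one basis is optimal. On such an interval the basic solution and $\varphi_F\ge0$ are rational functions. By Cramer's rule the numerator of $\varphi_F$ has degree at most $n$.

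**Definition:**

The set $F$ *blocks* $g$ at $\lambda\in(0,1]$ if $\varphi_F(g;z)/(1-z)\to0$ as $z\uparrow\lambda$.

**Lemma 1:**

*Let $F$ consist of frozen constraints. If $k\in T$ and $F$ blocks $G_k$ at some $\lambda$, then $k$ is frozen. If $F$ blocks $c$ at $\delta$, then $(x)$ is optimal.*

■ Let $\xi$ be a direction, scaled so that $\|\xi_t\|_\infty\le1$. Then $(1-z)\xi(z)$ is feasible in (2.5), so

$$g(z)\xi(z)\le\varphi_F(g;z)/(1-z).$$

A nonzero series with non-negative coefficients is positive and non-decreasing on $(0,1)$, which gives the first assertion. The second follows from (2.4). ■

**Lemma 2:**

*Let $F$ consist of frozen constraints, and suppose it blocks no $G_k$ with $k\in T\setminus F$ at any $\lambda$.*

*(a) For each $k\in T\setminus F$ there is a direction $\xi$ such that one of the first $n+1$ coefficients of $G_k\xi$ is positive. In particular, $F$ contains all frozen constraints.*

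*(b) If $(x)$ is optimal, then $F$ blocks $c$ at $\delta$.*

■ In this proof $k$ ranges over $T\setminus F$. Call a polynomial vector $\zeta$ *admissible* if $G_j\zeta\equiv0$ for all $j\in F$. We first find an admissible $\zeta$ and polynomials $f_k$ with

$$(2.6)\qquad G_k\zeta=z^{\alpha_k}(1-z)^{\gamma_k}f_k,\qquad 0\le\alpha_k\le n,\quad \gamma_k\in\{0,1\},\quad f_k>0\text{ on }[0,1].$$

If $F=T$, take $\zeta=0$. Otherwise fix $\lambda\in(0,1]$. For each $k$ take a basic solution of (2.5), with $g=G_k$, which is optimal just to the left of $\lambda$, and add these solutions. The sum is bounded there, so it has no pole at $\lambda$. Multiply it by the square of a common denominator which does not vanish at $\lambda$. The result $\zeta^\lambda$ is admissible. Since no $G_k$ is blocked, each $G_k\zeta^\lambda$ is at least a positive multiple of $1-z$ just to the left of $\lambda$. In particular $G_k\zeta^1$ vanishes at 1 to an order $\gamma_k\le1$.

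Define $\zeta^0$ in the same way from bases optimal just to the right of 0. On that interval $\varphi_F(G_k;z)$ is not identically zero, since $G_k$ is not blocked, and its numerator has degree at most $n$. Hence $G_k\zeta^0$ is positive just to the right of 0 and vanishes at 0 to an order $\alpha_k\le n$.

Now multiply $\zeta^\lambda$ by $z^n$ if $\lambda>0$, and also by $1-z$ if $\lambda<1$. Then for every $\lambda\in[0,1]$ the quotient

$$f_k^\lambda=\frac{G_k\zeta^\lambda}{z^{\alpha_k}(1-z)^{\gamma_k}}$$

is a polynomial which is positive at $\lambda$. Finitely many of the open sets $\{z: f_k^{\lambda}(z)>0\text{ for all }k\}$, say those with $\lambda=\lambda_i$, cover $[0,1]$. A subordinate partition of unity $(\rho_i)$ gives $\sum_i\rho_if_k^{\lambda_i}>0$ on $[0,1]$. This remains true when the $\rho_i$ are replaced by close enough polynomial approximations. Then $\zeta=\sum_i\rho_i\zeta^{\lambda_i}$ satisfies (2.6).

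Any admissible $\zeta$ satisfying (2.6) yields a direction. Choose $R>1$ with all $f_k>0$ on $[0,R]$. Bernstein's theorem (see [16]) states that a polynomial positive on $[0,R]$ is, for every large $L$, a non-negative combination of the polynomials $z^i(R-z)^{L-i}$, $0\le i\le L$. So the series $f_k/(R-z)^L$ have non-negative coefficients. The coefficients of $\zeta/(R-z)^L$ are absolutely summable, and therefore

$$(2.7)\qquad \xi=\frac{\zeta}{(1-z)(R-z)^L}$$

is a direction. The first nonzero coefficient of $G_k\xi$ is that of $z^{\alpha_k}$. This proves (a).

Suppose $F$ does not block $c$ at $\delta$. A basic solution for $g=c$ which is optimal just to the left of $\delta$ gives, as above, an admissible $\eta$ with $c\eta(\delta)>0$ and $(G_k\eta)(\delta)\ge0$. Put

$$\zeta'=z^n(1-z)\eta+\big(\varepsilon+C(z-\delta)^2\big)\zeta ,$$

with $\varepsilon>0$ so small that $c\zeta'(\delta)>0$. The polynomials $G_k\zeta'/(z^{\alpha_k}(1-z)^{\gamma_k})$ are positive near $\delta$ when $C=0$, and hence on all of $[0,1]$ when $C$ is large. Applying (2.7) to $\zeta'$ gives a direction with $c\xi(\delta)>0$, so $(x)$ is not optimal. ■

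*Proof of Theorem 1.* Given a basis of (2.5), interpolation yields its determinant and the numerators of its slacks, its dual variables and its value. These polynomials have polynomially bounded degree and coefficient length. For those which are not identically zero, we can find in polynomial time the order and multiplicities of their real roots and their signs between the roots [2, Chapter 10].

We can therefore check whether the basis shows that $F$ blocks $g$ at some $\lambda$. It suffices to try $\lambda=1$ and the roots in $(0,1)$. Indeed, blocking at any other point makes the value of the basis identically zero, and then $\lambda$ may be moved to the right end of its interval.

Blocking at the rational point $\delta$ can be decided without being given a basis. Cauchy's root bound supplies a rational $z_0\in(0,\delta)$ of polynomial length such that none of the nonzero polynomials, for any basis, vanishes on $[z_0,\delta)$. Linear programming finds a basis optimal at $z_0$, and this basis is optimal throughout $[z_0,\delta)$.

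A certificate of optimality is now a list of distinct elements $k_1,\dots,k_j$ of $T$, each with a basis showing that $\{k_1,\dots,k_{i-1}\}$ blocks $G_{k_i}$. We check these claims, and then check that the whole set blocks $c$ at $\delta$. By Lemma 1 only optimal programs pass. By Lemma 2, if $(x)$ is optimal, any list which cannot be extended passes.

Finally let $b\ge0$. We claim that $k\in T$ is not frozen exactly when there are vectors $\xi_1,\dots,\xi_{n+1}$ which make the first $n+1$ coefficients of every $G_j\xi$, $j\in T$, non-negative, with those of $G_k\xi$ summing to 1. Necessity follows from Lemma 2(a), which applies to the set of all frozen constraints by Lemma 1. For sufficiency, follow $x+\varepsilon\xi_t$ through period $n+1$ and take $x_t=0$ afterwards. This is a program for small $\varepsilon$, because $B\ge0$ and $b\ge0$.

So at most $n+m$ linear programs determine the frozen set. It remains only to test whether this set blocks $c$ at $\delta$. ■

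## 3. THE CASE OF A SUBSISTENCE REQUIREMENT

We now allow one negative coordinate in $b$. Let $\Phi$ be a Boolean formula in conjunctive form with $\nu\ge1$ variables and three literals in each clause.

**Theorem 2:**

*Fix a rational $\delta\in(0,1)$. From $\Phi$ one can construct in polynomial time a bounded model with linear utility, and a stationary program $(\bar x)$ with $\omega(\bar x)=0$, such that:*

*(a) The entries of $A$ and $B$ are non-negative integers bounded in terms of $\delta$ alone, exactly one coordinate of $b$ is negative, and (2.3) holds strictly. Every good which can be produced is produced by $\bar x$. Every program has $0\le\omega(x_t)\le1$ for $t\ge1$.*

*(b) If $\Phi$ is satisfiable, every program from $\bar x$ has $\omega(x_t)=0$ for all $t$, so $(\bar x)$ is optimal.*

*(c) If $\Phi$ is not satisfiable, some program from $\bar x$ has $\omega(x_t)=1$ for all $t\ge1$.*

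We first dispose of the sign restrictions on $A$ and $B$. Let $P$ and $Q$ be integer matrices with $N$ columns and entries of absolute value at most 16. A *path* is a sequence with

$$(3.1)\qquad u_0=0,\qquad u_t\in[0,1]^N,\qquad Pu_{t+1}\le Qu_t .$$

**Lemma 3:**

*Given $P$, $Q$ and a coordinate of $u$, one can construct in polynomial time a bounded model and a stationary program $(\bar x)$ with the properties in (a), such that programs from $\bar x$ correspond exactly to paths and utility is the given coordinate.*

■ Let $K=\lceil3/\delta\rceil$ and let $e$ denote a vector of ones. The activity vector is $x=(x^0,u,x^*)$, with $x^0$ and $x^*$ scalars. Write $\sigma=x^0+eu$. The constraints are

$$\begin{array}{ll}
\text{labor:}& \sigma_{t+1}+x^*_{t+1}\le N,\\[2pt]
\text{food:}& 0\le\sigma_t+Kx^*_t-N,\\[2pt]
\text{tools:}& \sigma_{t+1}+(K+1)x^*_{t+1}\le\sigma_t+K(K+1)x^*_t,\\[2pt]
\text{sites:}& u_{t+1}\le e,\\[2pt]
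\text{materials:}& 16\sigma_{t+1}e+Pu_{t+1}\le16\sigma_te+Qu_t+Kx^*_te .
\end{array}$$

Let $\bar x=(N,0,0)$. Since $\delta K>2$, the vector $x'=(0,0,N/2)$ satisfies (2.3) strictly. The other properties in (a) can be read from the constraints.

Suppose a program has $\sigma_t=N$ and $x^*_t=0$. The tools constraint and the next food constraint give

$$\sigma_{t+1}+(K+1)x^*_{t+1}\le N\le\sigma_{t+1}+Kx^*_{t+1},$$

so $x^*_{t+1}=0$ and $\sigma_{t+1}=N$. Thus along every program from $\bar x$ the sites and materials constraints reduce to (3.1). Conversely, a path gives the program $x_t=(N-eu_t,\,u_t,\,0)$. ■

Next we encode $\Phi$. Let $\Pi$ be the polyhedron in the variables $a_1,\dots,a_\nu$, $r_0,\dots,r_\nu$, $s_0,\dots,s_\nu$ defined as follows. We require $0\le a_i\le1$, and that the literals of each clause sum to at least 1, a literal being read as $a_i$ or $1-a_i$. We also require $2r_0=4s_0=1$ and, for $i=1,\dots,\nu$,

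$$(3.2)\qquad
\begin{aligned}
4r_i&=r_{i-1}+3a_i,\\
16s_i&\ge s_{i-1}+9a_i,\\
16s_i&\ge s_{i-1}+9a_i+6(a_i+r_{i-1}-1).
\end{aligned}$$

Taking all $a_i=\frac12$ shows that $\Pi$ is not empty. On $\Pi$ we have $0<r_i<1$. Write $r=r_\nu$, $s=s_\nu$ and $M=16^{\nu+1}$.

**Lemma 4:**

*If $\Phi$ is satisfiable, then $s=r^2$ at some point of $\Pi$. Otherwise $s-r^2\ge3/M$ throughout $\Pi$.*

■ For a satisfying assignment $a\in\{0,1\}^\nu$, the choice $s_i=r_i^2$ satisfies (3.2).

At any point of $\Pi$, averaging the two inequalities in (3.2) with weights $1-a_i$ and $a_i$ gives

$$16(s_i-r_i^2)\ge s_{i-1}-r_{i-1}^2+3a_i(1-a_i).$$

Each clause has a literal of value at least $\frac13$. If no $a_i$ lies in $[\frac13,\frac23]$, rounding therefore satisfies $\Phi$. So if $\Phi$ is not satisfiable, some $i$ has $3a_i(1-a_i)\ge\frac23$, and $s-r^2\ge\frac23\,16^{-\nu}\ge3/M$. ■

Write $\Pi=\{y:Ey\ge q\}$, where $E$ and $q$ have integer entries of absolute value at most 16. Let $e_r$ and $e_s$ be the unit row vectors selecting $r$ and $s$. The first coordinates of our path are scalars $\beta,\beta',w$ and a row vector $\theta$, subject for $t\ge1$ to

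$$(3.3)\qquad \beta'_t=\beta_{t-1},\qquad \theta_tE=\beta_te_s-2\beta_{t-1}e_r,\qquad w_t\le\theta_tq+\beta'_{t-1}.$$

These constraints have the form (3.1), each equation being two inequalities. With $\beta_{-1}=0$ we have $\beta'_{t-1}=\beta_{t-2}$.

**Lemma 5:**

*If $\Phi$ is satisfiable, every path of (3.3) has $w_t=0$ for all $t$. Otherwise some path has $w_1\ge4^{-2M}$.*

■ Since $\theta_t\ge0$, every path satisfies

$$(3.4)\qquad w_t\le s\beta_t-2r\beta_{t-1}+\beta_{t-2}\qquad\text{at every point of }\Pi .$$

If $\Phi$ is satisfiable, take a point with $s=r^2$, multiply (3.4) by $r^t$, and sum. The series converge because $0<r<1$, and we get

$$\sum_t r^tw_t\le(s-2r^2+r^2)\sum_t r^t\beta_t=0 .$$

Hence $w$ vanishes.

If $\Phi$ is not satisfiable, put $\varepsilon=8^{-M}$ and, for $t\ge1$,

$$\beta_t=\varepsilon\,\frac{M^{t-1}}{(t-1)!},\qquad w_t=\frac{\beta_t}{M}.$$

Then $\beta_t\le\varepsilon\exp(M)\le1$ and $w_1=8^{-M}/M\ge4^{-2M}$. With $v=(t-1)/M$, the right side of (3.4) equals

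$$\beta_t\Big(s-2rv+v^2-\frac vM\Big)=\beta_t\Big(s-r^2+\Big(v-r-\frac1{2M}\Big)^2-\frac rM-\frac1{4M^2}\Big).$$

By Lemma 4 this is at least $\beta_t/M$, so (3.4) holds. Since $\Pi$ is not empty, the duality theorem gives $\theta_t\ge0$ satisfying (3.3).

It remains to keep $\theta_t\le e$. With one slack variable, $\theta_t$ is a non-negative solution of $\ell=3\nu+3$ equations. Their coefficients are integers of absolute value at most 16, and their right sides have absolute value at most $2\varepsilon\exp(M)$. By Cramer's rule the coordinates of a basic solution are at most

$$(16\ell)^\ell\cdot2\varepsilon\exp(M)\le2^M\cdot2\cdot8^{-M}\exp(M)\le1 .\quad■$$

The surplus $w_1$ is minute, and the last step is to enlarge it. We add capital stocks $k^0,\dots,k^h$ and debts $d^1,\dots,d^h$ to the path, subject for $t\ge1$ and $i=1,\dots,h$ to

$$(3.5)\qquad
k^0_t\le4k^0_{t-1}+w_t,\qquad
d^i_t\ge2d^i_{t-1}-k^{i-1}_{t-1},\qquad
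k^i_t\le4k^i_{t-1}+2d^i_t .$$

Sector $i$ can be started only with a loan. Its debt doubles every period and can be serviced only by sector $i-1$. Capital quadruples, so sector $i$ can mature in half the time needed by sector $i-1$. Each link in effect takes a square root of the initial investment, much as the constraints do in Sturm's example for linear matrix inequalities [17].

**Lemma 6:**

*If $w_t=0$ for all $t$, every path of (3.5) has $k^h_t=0$ for all $t$. If $(w_t)$ is non-negative and $w_1\ge4^{1-2^h}$, the stocks and debts can be chosen with $k^h_t=1$ for all $t\ge1$.*

■ If $w$ vanishes, so does $k^0$. If $k^{i-1}$ vanishes, then $d^i_t\ge2d^i_{t-1}$ for all $t$. Since $0\le d^i_t\le1$, the debt $d^i$ vanishes, and then so does $k^i$. The first assertion follows by induction.

For the second, put $\tau_i=2^{h-i}$ and, for $t\ge1$,

$$(3.6)\qquad k^i_t=\min(1,4^{t-\tau_i}),\qquad d^i_t=\min(1,2^{t-\tau_{i-1}}).$$

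We have $k^0_1\le w_1$ and $k^i_1=2d^i_1$ for $i\ge1$, and $k^i_t\le4k^i_{t-1}$ for $t\ge2$. The debt constraint is trivial at $t=1$. For $2\le t\le\tau_{i-1}$ it holds because $d^i_t=2d^i_{t-1}$. For larger $t$ it reads $1\ge2-1$. Finally $\tau_h=1$, so $k^h_t=1$. ■

*Proof of Theorem 2.* Take $h=4\nu+6$, so that $2^h=4M$ and $4^{-2M}\ge4^{1-2^h}$. Together (3.3) and (3.5) form a system (3.1) of polynomial size. Apply Lemma 3 with utility $k^h$. Lemmas 5 and 6 give (b) and (c). ■

**Corollary:**

*Fix a rational $\delta\in(0,1)$. The recognition problem is NP-complete for linear utility, and also for strictly concave quadratic utility. In both cases it remains NP-hard under the hypotheses of [6]. Unless P = NP, no polynomial algorithm estimates the best value attainable from $\bar x$ in the models of Theorem 2 with error less than $\delta/(2(1-\delta))$.*

■ The linear case follows from Theorems 1 and 2. For the quadratic case subtract $\|x-\bar x\|^2/(4N^2)$ from the utility. By the labor constraint this term is at most $\frac12$. So $(\bar x)$ remains optimal in case (b), while the program in (c) has utility at least $\frac12$ for $t\ge1$. The last assertion holds because the best value in Theorem 2 is either $0$ or $\delta/(1-\delta)$. ■

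The error bound is exact, since always answering $\delta/(2(1-\delta))$ attains it.

Nor does it help to be given competitive programs free of charge. Suppose a polynomial procedure separated (b) from (c) by asking for competitive pairs $(x,p)$ in rational quadratic models satisfying the hypotheses of [6], and were correct whichever pair of polynomial length was returned. Such pairs exist by [6] and are easily checked. Listing them would certify that $\Phi$ is unsatisfiable, and NP would equal coNP. This is the argument of Megiddo and Papadimitriou [12].

## 4. AN EXAMPLE

The chain (3.5) by itself gives a lower bound which needs no complexity assumption. For $h=2$ and $w_1=\frac1{64}$, the path (3.6) is

$$\begin{array}{c|ccccc}
t&1&2&3&4&5\\ \hline
k^0&1/64&1/16&1/4&1&1\\
d^1&1/8&1/4&1/2&1&1\\
k^1&1/4&1&1&1&1\\
d^2&1/2&1&1&1&1\\
k^2&1&1&1&1&1
\end{array}$$

The first row is not needed until period 5, when it keeps the debt $d^1$ from exceeding its limit.

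Now take any $h\ge1$, delete $w$ from (3.5), and apply Lemma 3 with utility $k^h$. The model has $2h+3$ activities and $4h+5$ goods. By Lemma 6 every program from $\bar x$ has value zero, so $(\bar x)$ is optimal.

It is not competitive. Prices satisfying (2.2) would give, for every solution $x'$ of (2.3),

$$cx'\le p(A-\delta B)x'\le pb=p(A-B)\bar x\le p(A-\delta B)\bar x=c\bar x=0 .$$

But (2.3) has a strict solution, and hence a solution whose coordinate $k^h$ is positive.

Finite horizons are also misleading. Set $k^0=0$ and keep the other sequences in (3.6). All constraints then hold through period $2^h$. Thus for every horizon up to $2^h$ the truncated problem offers utility 1 in each period $t\ge1$, although the true value is zero. This happens at every discount factor, however small. In a bounded model with $b\ge0$, by contrast, every finite plan can be continued by $x_t=0$, and truncation after $\tau$ periods changes the value by at most $\delta^{\tau+1}/(1-\delta)$ times the largest feasible $|\omega|$.

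**Conclusion:**

In bounded models without subsistence requirements, the competitive condition can be replaced by an exact polynomial test for optimality. With one such requirement the problem is NP-complete, and it is NP-hard even to distinguish an optimal steady state from one which forgoes the greatest possible gain.
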